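# Rank-$R$ Approximation and Hutch++ for Tensors of Fixed Order from Nearly $R$ Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a real tensor $\mathcal A$ of order $N$ that is available only through tensor-vector queries. A query contracts all modes but one, and the algorithm chooses the free mode. For matrices, $O(R)$ queries give a near-best rank-$R$ approximation, and this underlies the Hutch++ trace estimator. For $N\ge3$, we know of no earlier bound below $R^2$.

For every fixed $N$, we show that $\tilde O(R/\epsilon^2)$ queries suffice to find a tensor of CP rank at most $R$ whose Frobenius error is at most $1+\epsilon$ times the optimum, plus $\gamma\|\mathcal A\|_F$. The bound is independent of the side length, and depends on $\gamma$ only through a power of $\log\log(1/\gamma)$. Its dependence on $R$ is optimal up to logarithms. It follows from a theorem about arbitrary families of tensors, which also covers tensor networks and sparse tensors. As a consequence, $\tilde O(1/\epsilon)$ queries estimate the trace and the diagonal within $\epsilon$ times the nuclear norm, which is again optimal up to logarithms. Our bounds count queries only. The processing of the answers is not efficient, and the hidden constants are exponential in $N$.

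## 1. Introduction

Many matrices in computation, such as Hessians and solution operators, can be applied to a vector but are too costly to write down. Hutchinson [2] and Bekas et al. [3] estimate the trace and the diagonal of such a matrix from products with random sign vectors. With $K$ products, the error is $O(\|\mathbf A\|_F/\sqrt K)$. Hutch++ improves on this by *deflation*. It finds a near-best rank-$K$ approximation with $O(K)$ products [6], computes its trace exactly, and samples only the residual.

**Theorem 1 (Hutch++ [4]).** For a positive semidefinite matrix $\mathbf A$, $O(1/\epsilon)$ matrix-vector queries estimate $\mathrm{tr}(\mathbf A)$ within $\epsilon\,\mathrm{tr}(\mathbf A)=\epsilon\|\mathbf A\|_*$ with probability at least $9/10$.

Tensors with the same kind of access arise, for example, as higher derivatives of implicitly defined maps [7]. Let $\mathcal A\in\mathbb R^{d\times\cdots\times d}$ have order $N$. Its diagonal is the vector $(a_{i,\dots,i})_i$, and its trace is the sum of these entries. Verma, Pratap and Kang extended the basic estimators to this setting. Below, $*$ is the entrywise product and $\bar\times_n$ is contraction in mode $n$.

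**Theorem 2 (Tensor diagonal and trace estimators [1]).** Let $g_1,\dots,g_{N-1}$ be independent and uniform in $\{\pm1\}^d$, and put
$$y(\mathcal A)=g_1*\cdots*g_{N-1}*\left(\mathcal A\,\bar\times_1g_1\cdots\bar\times_{N-1}g_{N-1}\right).$$
Then $\mathbb E\,y(\mathcal A)=\mathrm{diag}(\mathcal A)$, $\ \mathbb E\|y(\mathcal A)-\mathrm{diag}(\mathcal A)\|^2\le\|\mathcal A\|_F^2$, and $\mathrm{Var}(\mathbf 1^Ty(\mathcal A))\le2\|\mathcal A\|_F^2$.

They ask for lower bounds, and for analogues of Hutch++ and Diag++ that exploit low rank, sparsity or symmetry. The obstacle is the deflation step. A randomized range finder compresses $\mathcal A$ to side length $O(R)$ while keeping a good rank-$R$ approximation. A matrix of that size can be read with $O(R)$ queries, but a tensor needs $R^{N-1}$. Fitting the factors from one scalar measurement per query still takes about $R^2$ queries, since that is the number of parameters. We reduce the cost to nearly linear in $R$.

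In this section, $N$ and the failure probability are fixed. The notation $\tilde O$ hides powers of the logarithm of its argument and of $\log\log(1/\gamma)$. For a family $\mathsf F$ of tensors, we seek $\hat{\mathcal A}\in\mathsf F$ with
$$\|\mathcal A-\hat{\mathcal A}\|_F\le(1+\epsilon)\,\mathrm{dist}(\mathcal A,\mathsf F)+\gamma\|\mathcal A\|_F.\tag{1}$$
The input $\mathcal A$ is arbitrary.

• **Contribution 1:** For the tensors of CP rank at most $R$, we achieve (1) with $\tilde O(R/\epsilon^2)$ queries in two rounds, independently of $d$ (Theorem 17). The same bound holds for tensor trains, tensor rings and all other networks with one mode per vertex. There $R$ is the largest product of bond dimensions at a vertex.

• **Contribution 2:** We assign a *width* $\rho$ to every family containing $0$. Up to powers of $\log d$, we achieve (1) with $\tilde O(\rho/\epsilon^2)$ non-adaptive random sign queries (Theorem 15). A $q$-dimensional linear family has width $O(q^{1-1/N})$, and so does any family with at most $e^q$ members.

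• **Contribution 3:** We obtain tensor versions of Hutch++ and Diag++.

**Definition 3 (Deflated estimators).** Compute $\hat{\mathcal A}$ as above. Let $\bar y$ be the mean of $K$ independent copies of $y(\mathcal A-\hat{\mathcal A})$, and put
$$\hat y=\mathrm{diag}(\hat{\mathcal A})+\bar y,\qquad \hat X=\mathbf 1^T\hat y.$$

With $\tilde O(K)$ queries in total, the error of these estimators is governed by the best residual of CP rank $K$ (Theorem 18). In particular, $\tilde O(1/\epsilon)$ queries give error $\epsilon\|\mathcal A\|_*$ (Corollary 19). Averaging the estimator of Theorem 2 takes $\Omega(1/\epsilon^2)$ queries for this guarantee, even when $\mathcal A$ has a single nonzero entry, off the diagonal.

Theorems 20 and 21 show that the rates $R$, $q^{1-1/N}$ and $1/\epsilon$ are optimal up to logarithms in the worst case, even for adaptive algorithms.

Three restrictions apply throughout. First, any mode may be left free, just as matrix algorithms use both $\mathbf A$ and $\mathbf A^T$. For symmetric tensors this is exactly the model of [1]. Second, the upper bounds contain a factor $3^N\mathrm{poly}(N)$. Third, only queries are counted. Our rule for processing the answers is the solution of a large finite game. Best rank-one approximation is already NP-hard when all entries are given [15].

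**Organization of the paper:** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 lists open questions.

## 2. Related Work

Hutch++ [4] and its diagonal version Diag++ [5] rely on randomized low-rank approximation of matrices [6]. Trace estimation with Kronecker or tensor train test vectors [13, 14] concerns the trace of a large matrix, which is a different quantity from ours.

Song, Woodruff and Zhong [8] and Mahankali, Woodruff and Zhang [9] give relative-error tensor approximations when the entries are accessible. Their concern is running time. Camaño et al. [10] analyse range finders whose test vectors are Kronecker products. The compression step in Theorem 17 combines these ideas with sketched regression [21] and is not new. Alger, Chen and Ghattas [7] work in our query model. They build a tensor train of bond dimension $\chi\le d$ from $O(N\chi^2)$ queries and assess its accuracy numerically. Their construction peels off one core at a time, and so depends on the chain structure.

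The closest work is that of Amsel et al. [11], on matrices. They obtain a $(3+\epsilon)$-approximation from any finite family $\mathsf F$ with $\tilde O(\sqrt{\log|\mathsf F|}/\epsilon^2)$ queries, and an update to their paper reports the factor $1+\epsilon$. Musco and Ramesh [12] give nearly instance-optimal bounds for matrices with a fixed sparsity pattern. Our contribution is the case $N\ge3$.

We take from [11] the idea that a query is either informative or predictable from a small sketch. A bound in terms of $\log|\mathsf F|$ alone does not suffice for us, since with $R^2$ parameters it gives $R^{2-2/N}$. The new step is to sketch all modes at once, and to use repeatedly that the sketch of a low-rank tensor is a smaller low-rank tensor.

We also use three general techniques. Bounding a bias by mutual information follows Russo and Zou [16]. Choosing a conditioning time by the chain rule is as in correlation rounding [17]. Reusing randomness by rounding to a shifted grid is due to Saks and Zhou [18].

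## 3. Preliminaries

Tensors are real, have order $N\ge2$, and are written in calligraphic letters. From now on, $\|\cdot\|$ is the Euclidean or Frobenius norm. The letters $C,c$ denote positive absolute constants, and $\mathrm{poly}$ denotes an absolute polynomial. For matrices $\mathbf W=(W_1,\dots,W_N)$, the tensor $\mathcal A\times\mathbf W$ is obtained by applying $W_n$ in mode $n$ for every $n$. For $\epsilon,\gamma,\delta\in(0,1/2)$, we put
$$\Lambda=N+\ln\frac1{\epsilon\delta}+\ln\ln\frac3\gamma .$$

**Definition 4 (Queries and sketches).** For $\mathbf g=(g_1,\dots,g_N)$, let $\mathcal A_n(\mathbf g)\in\mathbb R^d$ be the contraction of $\mathcal A$ with $g_k$ in every mode $k\ne n$. A *query* returns one such vector exactly. In a *sign query*, the $g_k$ are independent and uniform in $\{\pm1\}^d$. A *sign sketch* with $\ell$ rows is an $\ell\times d$ matrix with independent uniform entries $\pm\ell^{-1/2}$.

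If $\mathcal B$ is known, a query to $\mathcal A$ also answers the same query to $\mathcal A-\mathcal B$.

**Definition 5 (Formats and nuclear norm).** For a fixed core $\mathcal C\in\mathbb R^{R\times\cdots\times R}$, let
$$\mathsf F(\mathcal C)=\{\mathcal C\times\mathbf U:\ U_1,\dots,U_N\in\mathbb R^{d\times R}\}.$$
When $\mathcal C$ has ones on the diagonal and zeros elsewhere, this is the set $\mathsf{CP}_R$ of tensors of CP rank at most $R$. The *nuclear norm* $\|\mathcal A\|_*$ is the least value of $\sum_i\|\mathcal R_i\|$ over decompositions $\mathcal A=\sum_i\mathcal R_i$ into rank-one tensors.

A tensor network with one mode per vertex is also of the form $\mathsf F(\mathcal C)$. Its core is the tensor product of identity matrices along the edges, padded with zeros. For bond dimension $\chi$, trains and rings have $R\le\chi^2$, and square grids have $R\le\chi^4$.

**Definition 6 (Size and width).** The *size* of a set $\mathsf S$ is the least $q\ge1$ with the following property. For all $\tau>0$ and $\theta\in(0,1]$, the intersection of $\mathsf S$ with any ball of radius $\tau$ can be covered by at most $(e/\theta)^q$ balls of radius $\theta\tau$. The *width* of a family $\mathsf F$ is
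$$\mathrm{width}(\mathsf F)=\sup_{\ell\ge1}\ \sup_{W_1,\dots,W_N\in\mathbb R^{\ell\times d}}\ \frac{\mathrm{size}(\mathsf F\times\mathbf W)}{\ell}.$$

Neither quantity increases under translation, scaling or passage to a subset. Also, $\mathrm{width}(\mathsf F)\ge1$ and $\mathrm{size}(\mathsf F)\le d\cdot\mathrm{width}(\mathsf F)$.

**Lemma 7 (Moments).** Let $\mathcal A,\mathcal B$ be fixed tensors of the same shape and of order at most $N$. In some of the modes, independently, contract with a uniform sign vector or apply a sign sketch, using the same operations on both tensors. The results satisfy
$$\mathbb E\langle\mathcal A^\circ,\mathcal B^\circ\rangle=\langle\mathcal A,\mathcal B\rangle,\qquad\mathbb E\|\mathcal A^\circ\|^4\le3^N\|\mathcal A\|^4.$$

*Proof.* The identity follows from $\mathbb E\,gg^T=\mathbb E\,W^TW=I$. For fixed vectors $v_i$ and independent signs $s_i$,
$$\mathbb E\Big\|\sum_i s_iv_i\Big\|^4=\Big(\sum_i\|v_i\|^2\Big)^2+2\sum_{i\ne j}\langle v_i,v_j\rangle^2\le3\Big(\sum_i\|v_i\|^2\Big)^2.$$
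So one contraction costs a factor $3$. The squared norm after a sketch is an average of squared norms after contractions, so by convexity a sketch also costs at most $3$. Apply this one mode at a time. ∎

Hence median-of-means estimates $\|\mathcal A-\mathcal B\|^2$, for a known $\mathcal B$, within a factor $1\pm\xi$ from $O(3^N\xi^{-2}\ln(2/\beta))$ fresh sign queries, with failure probability $\beta$. We call this a *norm estimate*.

We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, in nats. For laws $P,Q$ on a finite set,
$$\mathbb E_Pf\le D(P\|Q)+\ln\mathbb E_Qe^f,\tag{2}$$
$$|\mathbb E_Pf-\mathbb E_Qf|^2\le2\left(\mathbb E_Pf^2+\mathbb E_Qf^2\right)D(P\|Q).\tag{3}$$
The first is the Donsker–Varadhan inequality. The second follows from Cauchy–Schwarz and $\sum(\sqrt P-\sqrt Q)^2\le D(P\|Q)$. We use two further published results.

**Theorem 8 (Warren's bound, in the form of [19]).** A list of $s\ge p$ real polynomials of degree at most $N$ in $p$ variables takes at most $(8eNs/p)^p$ sign patterns in $\{-,0,+\}^s$. In particular, for every $s\ge1$ there are at most $(8eNs)^p$ patterns.

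**Theorem 9 (Oliveira [20]).** Let $x_1,\dots,x_k\in\mathbb R^r$ be i.i.d. with $\mathbb E\,x_1x_1^T=I$. Suppose $\mathbb E\langle v,x_1\rangle^4\le\kappa$ for all unit vectors $v$, where $\kappa>1$. If $k\ge C\kappa(r+\ln(2/\beta))$, then $\frac1k\sum_ix_ix_i^T\succeq\frac12I$ with probability at least $1-\beta$.

## 4. Our estimators and their analysis

### 4.1 Intuition for our estimators

When $d=R$, a rank-$R$ tensor has about $R^2$ parameters and a query returns $R$ numbers. This suggests that about $R$ queries should suffice. However, so few queries cannot distinguish all rank-$R$ tensors. Take $N=4$ and any $K$ queries with $2K<R\lfloor\sqrt R\rfloor$. By counting dimensions, some nonzero matrix $M$ supported on $\lfloor\sqrt R\rfloor$ rows has $g_1^TMg_2=g_3^TMg_4=0$ for every query. Then $M\otimes M$ has rank at most $R$, and all its answers are zero. So the usual argument through a restricted isometry is not available.

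We instead draw $\mathcal A$ from an arbitrary prior. Imagine an adviser who knows $\mathcal A$ and names a good approximation $\mathcal B$, using about $R\ell$ nats. After $k$ more queries, a typical query carries only $R\ell/k$ nats about $\mathcal B$. This is much less than $\ell$ once $k\gg R$. Our main lemma shows that the adviser then loses little by revealing only a random sketch of $\mathcal B$, of side $\ell/2$. This sketch again has rank at most $R$, so it takes half as many nats to describe. After logarithmically many halvings, no advice is needed. The minimax theorem then removes the prior.

### 4.2 Approximation from a family of bounded width

We begin with the width of the families of interest.

**Lemma 10.**

(a) If $\mathcal C$ has side $R$, then $\mathrm{width}(\mathsf F(\mathcal C))\le CN^2R\ln(ed)$.

(b) If $q\ge1$ and $\mathsf F$ lies in a union of at most $e^q$ subspaces of dimension at most $q$, then $\mathrm{width}(\mathsf F)\le3q^{1-1/N}$.

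*Proof.* (a) Let each $W_n$ have $\ell$ rows, and put $k=\min(\ell,d)$. Each $W_n$ has rank at most $k$. So, after an isometry, $\mathsf F(\mathcal C)\times\mathbf W$ lies in the image of $\mathbf U\mapsto\mathcal C\times\mathbf U$ with $U_n\in\mathbb R^{k\times R}$. This map has degree $N$, with $p=NRk$ variables and $M=k^N$ coordinates.

Enclose a ball of radius $\tau$ in a cube of side $2\tau$. Cut the cube by axis-parallel hyperplanes at spacing at most $\theta\tau/\sqrt M$. At most $4M^{3/2}/\theta$ hyperplanes are needed. Two points of the cube with the same sign pattern are within $\theta\tau$ of each other. By Theorem 8, the image has at most $(32eNM^{3/2}/\theta)^p$ patterns. Its size is therefore at most $CN^2Rk\ln(ek)$.

(b) A subspace of dimension $k\ge1$ has size at most $2k$, by the volume bound $(3/\theta)^k$. The set $\mathsf F\times\mathbf W$ lies in a union of at most $e^q$ subspaces of dimension at most $q$, and also in a space of dimension $\ell^N$. Its size is at most $\min(3q,2\ell^N)\le3q^{1-1/N}\ell$. ∎

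The next lemma says that a sketch preserves inner products on average, even for vectors that depend on it, if they carry little information about it.

**Lemma 11.** Let $W$ be a sign sketch with $\ell$ rows. Let $u,v$ be finitely supported random vectors that may depend on $W$. Suppose $\|u\|,\|v\|,\|Wu\|,\|Wv\|$ all have fourth moment at most $\mu^2$. Then
$$\big|\mathbb E\langle Wu,Wv\rangle-\mathbb E\langle u,v\rangle\big|\le C\mu\sqrt{I(W;u,v)/\ell}.$$

*Proof.* Put $X=\langle Wu,Wv\rangle-\langle u,v\rangle$. First take $u,v$ to be fixed unit vectors. Then $\ell X$ is a sum of $\ell$ independent centred products of subgaussian variables. Hence $\ln\mathbb Ee^{\lambda\ell X}\le C\ell\lambda^2$ for $|\lambda|\le c$.

In general, let $D=D(u,v)$ be the relative entropy of the law of $W$ given $(u,v)$ from its marginal law. Then $\mathbb ED=I(W;u,v)$. When $D\le\ell$, inequality (2) with $\lambda=\pm c\sqrt{D/\ell}$, applied to the normalized vectors, gives
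$$|\mathbb E[X\mid u,v]|\le C\|u\|\|v\|\sqrt{D/\ell}.$$
If $D=0$, both sides vanish. By Cauchy–Schwarz, the event $D\le\ell$ contributes at most $C\mu\sqrt{\mathbb ED/\ell}$ to $|\mathbb EX|$. The event $D>\ell$ has probability at most $\mathbb ED/\ell$. Since $\mathbb EX^2\le4\mu^2$, it contributes at most $2\mu\sqrt{\mathbb ED/\ell}$. ∎

Fix $\eta\in(0,1)$. Let $\mathrm{rd}$ round vectors in $\mathbb R^d$ to a fixed grid, with $\|\mathrm{rd}(x)-x\|\le\eta/d$. A *probe* of $\mathcal A$ is
$$Y=\big(\mathbf g,\ \mathrm{rd}(\mathcal A_1(\mathbf g)),\dots,\mathrm{rd}(\mathcal A_N(\mathbf g))\big),$$
where $\mathbf g$ consists of fresh uniform sign vectors. A probe costs $N$ sign queries. The rounding serves only to make the game in Theorem 13 finite.

**Lemma 12 (Main lemma).** Let $(\mathcal A,\mathcal B)$ be a finitely supported random pair with $\|\mathcal A\|\le1$ and $\|\mathcal B\|\le2$. Let $Y$ be a probe of $\mathcal A$, and put $\iota=I(\mathcal B;Y)$.

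(a) Let $\mathbf W$ consist of $N$ independent sign sketches with $\ell$ rows, independent of $(\mathcal A,\mathcal B)$. Let $\mathcal Z$ be a function of $(\mathcal B,\mathbf W)$ with $\mathbb E\|\mathcal Z-\mathcal B\times\mathbf W\|^2\le2\eta^2$. Then $\bar{\mathcal A}=\mathbb E[\mathcal A\mid\mathbf W,\mathcal Z]$ satisfies
$$\mathbb E\langle\mathcal A-\bar{\mathcal A},\mathcal B\rangle\le CN\left(3^{N/2}\sqrt{\iota/\ell}+\eta\right).\tag{4}$$

(b) Inequality (4) also holds with $\bar{\mathcal A}=\mathbb E\mathcal A$ and $\ell=1$.

*Proof.* (a) Draw $\mathcal A'$ from the law of $\mathcal A$ given $(\mathbf W,\mathcal Z)$, conditionally independently of $(\mathcal A,\mathcal B)$. Then
$$(\mathcal A',\mathbf W,\mathcal Z)\ \text{ has the same law as }\ (\mathcal A,\mathbf W,\mathcal Z).\tag{5}$$
Let $S_j$ be the expected inner product of $\mathcal A'$ and $\mathcal B$ after $W_1,\dots,W_j$ have been applied to both. Thus $S_0=\mathbb E\langle\bar{\mathcal A},\mathcal B\rangle$.

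By Lemma 7, $\mathbb E\langle\mathcal A,\mathcal B\rangle=\mathbb E\langle\mathcal A\times\mathbf W,\mathcal B\times\mathbf W\rangle$. Replace $\mathcal B\times\mathbf W$ by $\mathcal Z$, then replace $\mathcal A$ by $\mathcal A'$ using (5), and then restore $\mathcal B\times\mathbf W$. The first and last steps each cost at most $\sqrt2\,\eta$, because $\mathbb E\|\mathcal A'\times\mathbf W\|^2=\mathbb E\|\mathcal A\times\mathbf W\|^2\le1$. Hence
$$|\mathbb E\langle\mathcal A,\mathcal B\rangle-S_N|\le3\eta.\tag{6}$$

We now bound $S_j-S_{j-1}$ for a fixed $j$. For $n<j$, let $g_n$ be a uniformly chosen row of $\sqrt\ell\,W_n$. For $n\ge j$, let $g_n$ be a uniform sign vector. All these choices use fresh independent randomness. Then $\mathbf g$ is a tuple of independent uniform sign vectors, and $\mathbf g$, $W_j$ and $(\mathcal A,\mathcal B)$ are mutually independent.

Given $\mathbf W$, the mean of $g_ng_n^T$ is $W_n^TW_n$ for $n<j$ and is $I$ for $n>j$. Therefore
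$$S_j-S_{j-1}=\mathbb E\big[\langle W_j\mathcal A'_j(\mathbf g),W_j\mathcal B_j(\mathbf g)\rangle-\langle\mathcal A'_j(\mathbf g),\mathcal B_j(\mathbf g)\rangle\big].\tag{7}$$
Put $a=\mathrm{rd}(\mathcal A_j(\mathbf g))$, $a'=\mathrm{rd}(\mathcal A'_j(\mathbf g))$ and $b=\mathcal B_j(\mathbf g)$. Since $\|W_j\|^2=d$, replacing $\mathcal A'_j(\mathbf g)$ by $a'$ changes (7) by at most $(d+1)(\eta/d)\,\mathbb E\|b\|\le4\eta$.

The identity of laws (5) remains true with $\mathbf g$ appended to both sides. So, by Lemma 7, the norms of $a'$, $b$, $W_ja'$ and $W_jb$ have fourth moment at most $16\cdot3^N$. It remains to bound the information:
$$\begin{aligned}
I(W_j;a',b)&\le I(W_j;a'\mid\mathcal B,\mathbf g)\\
&\le I(\mathbf W,\mathcal B;a'\mid\mathbf g)\\
&=I(\mathbf W,\mathcal Z;a'\mid\mathbf g)\\
&=I(\mathbf W,\mathcal Z;a\mid\mathbf g)\\
&\le I(\mathbf W,\mathcal B;a\mid\mathbf g)\\
&=I(\mathcal B;a\mid\mathbf g)\ \le\ \iota .
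\end{aligned}$$
The six lines hold for the following reasons.

1. The vector $b$ is a function of $(\mathcal B,\mathbf g)$, and this pair is independent of $W_j$.
2. This is the chain rule.
3. The tensor $\mathcal Z$ is a function of $(\mathbf W,\mathcal B)$, and $\mathcal A'$ is independent of $\mathcal B$ given $(\mathbf W,\mathcal Z,\mathbf g)$.
4. This is (5) with $\mathbf g$ appended.
5. This is data processing.
6. The pair $(\mathbf W,\mathbf g)$ is independent of $(\mathcal A,\mathcal B)$, and $(\mathbf g,a)$ is part of a probe.

Lemma 11 now gives $|S_j-S_{j-1}|\le C3^{N/2}\sqrt{\iota/\ell}+4\eta$. Summing over $j$ and using (6) proves (4).

(b) Let $P$ be the law of $(\mathcal B,Y)$ and $Q$ the product of its two marginals, so that $D(P\|Q)=\iota$. Take $f=\langle\mathrm{rd}(\mathcal A_1(\mathbf g)),\mathcal B_1(\mathbf g)\rangle$, a function of $(\mathcal B,Y)$. Its means under $P$ and $Q$ are within $2\eta$ of $\mathbb E\langle\mathcal A,\mathcal B\rangle$ and $\langle\mathbb E\mathcal A,\mathbb E\mathcal B\rangle$, respectively. Its second moment is at most $16\cdot3^N$ under both laws. Apply (3). ∎

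We now carry out the halving argument.

**Theorem 13 (Additive error).** Let $\mathsf K$ be a nonempty finite set of tensors of norm at most $2$, with width at most $\rho$. Let $L\ge1$ be an integer with $2^L\ge\ln|\mathsf K|$, and let $\xi\in(0,1/2)$. There is a randomized rule that reads
$$O\!\left(3^NN^2L^3\big(N+\ln(L/\xi)\big)\,\rho/\xi^2\right)$$
probes and returns $\hat{\mathcal B}\in\mathsf K$ such that, for every $\mathcal A$ with $\|\mathcal A\|\le1$,
$$\mathbb E\|\mathcal A-\hat{\mathcal B}\|^2\le\mathrm{dist}(\mathcal A,\mathsf K)^2+\xi.$$

*Proof.* Put
$$\eta=\frac{c\,\xi}{NL},\qquad\tau=\frac{4\cdot3^{N/2}}{\eta},\qquad h=\rho\ln\frac{2e\tau}{\eta},\qquad k=\left\lceil\frac{C3^NN^2L^2h}{\xi^2}\right\rceil.$$
The rule will read $(L+1)k$ probes, which is within the stated bound.

*Describing a sketch.* For each $\mathbf W$ with $\ell$ rows, cover the points of $\mathsf K\times\mathbf W$ of norm at most $\tau$ by at most $(e\tau/\eta)^{\rho\ell}$ balls of radius $\eta$. For $\mathcal B\in\mathsf K$ with $\|\mathcal B\times\mathbf W\|\le\tau$, let $\mathcal Z(\mathcal B,\mathbf W)$ be the centre of the first ball containing $\mathcal B\times\mathbf W$. Otherwise let it be $0$. Given $\mathbf W$, this function takes at most $e^{h\ell}$ values. For fixed $\mathcal B$ and independent sign sketches, Lemma 7 gives
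$$\mathbb E\|\mathcal Z-\mathcal B\times\mathbf W\|^2\le\eta^2+\tau^{-2}\,\mathbb E\|\mathcal B\times\mathbf W\|^4\le2\eta^2.$$

*Halving the advice.* Let $\mathcal A$ have any finitely supported law on the unit ball, and put $\ell_s=2^{L-s}$. For $s=0,\dots,L$, we construct a random $\mathcal B_s\in\mathsf K$ and data $T_s$. The data consist of at most $sk$ probes and some independent sign sketches. They will satisfy
$$H(\mathcal B_s\mid T_s)\le h\ell_s,\qquad\mathbb E\|\mathcal A-\mathcal B_s\|^2\le\mathbb E\,\mathrm{dist}(\mathcal A,\mathsf K)^2+\frac{s\,\xi}{L+1}.\tag{8}$$
For $s=0$, let $T_0$ be empty and let $\mathcal B_0$ be a point of $\mathsf K$ nearest to $\mathcal A$.

Suppose (8) holds for $s$, and take fresh probes $Y_1,\dots,Y_k$. By the chain rule,
$$\sum_{i=1}^kI(\mathcal B_s;Y_i\mid T_s,Y_1,\dots,Y_{i-1})\le h\ell_s.$$
So there is a fixed $i$ such that $T=(T_s,Y_1,\dots,Y_{i-1})$ satisfies $I(\mathcal B_s;Y_i\mid T)\le h\ell_s/k$.

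If $s<L$, draw fresh sign sketches $\mathbf W$ with $\ell_{s+1}=\ell_s/2$ rows. Put $\mathcal Z=\mathcal Z(\mathcal B_s,\mathbf W)$ and $\bar{\mathcal A}=\mathbb E[\mathcal A\mid T,\mathbf W,\mathcal Z]$. If $s=L$, put $\bar{\mathcal A}=\mathbb E[\mathcal A\mid T]$. Apply part (a) or (b) of Lemma 12, respectively, conditionally on each value of $T$. Averaging, and using concavity of the square root, gives
$$\mathbb E\langle\mathcal A-\bar{\mathcal A},\mathcal B_s\rangle\le CN\left(3^{N/2}\sqrt{2h/k}+\eta\right)\le\frac{\xi}{2(L+1)},\tag{9}$$
for suitable constants in the definitions of $\eta$ and $k$.

Let $\mathcal B_{s+1}$ be a point of $\mathsf K$ nearest to $\bar{\mathcal A}$, with ties broken in a fixed order. It is a function of the variables on which $\bar{\mathcal A}$ is conditioned. Hence
$$\begin{aligned}
\mathbb E\|\mathcal A-\mathcal B_{s+1}\|^2&=\mathbb E\big[\|\mathcal A\|^2-2\langle\bar{\mathcal A},\mathcal B_{s+1}\rangle+\|\mathcal B_{s+1}\|^2\big]\\
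&\le\mathbb E\big[\|\mathcal A\|^2-2\langle\bar{\mathcal A},\mathcal B_s\rangle+\|\mathcal B_s\|^2\big]\\
&=\mathbb E\|\mathcal A-\mathcal B_s\|^2+2\,\mathbb E\langle\mathcal A-\bar{\mathcal A},\mathcal B_s\rangle.
\end{aligned}$$
With (9), this gives the error bound in (8) for $s+1$. If $s<L$, put $T_{s+1}=(T,\mathbf W)$. Then $H(\mathcal B_{s+1}\mid T_{s+1})\le H(\mathcal Z\mid\mathbf W)\le h\ell_{s+1}$, which completes the induction.

The last tensor $\mathcal B_{L+1}$ depends only on probes and on independent randomness. So, for every finitely supported prior, some rule has average excess squared error at most $\xi$.

*Removing the prior.* The parameters $\eta$ and $k$ do not depend on the prior. As $\mathcal A$ ranges over the unit ball, the probes take finitely many values. Thus there are finitely many deterministic rules, and the randomized rules form a compact simplex. For each $\mathcal A$, the rules with expected excess at most $\xi$ on $\mathcal A$ form a closed subset. By von Neumann's minimax theorem, any finitely many of these subsets intersect. By compactness, they all intersect. ∎

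We pass from additive to relative error in two steps. For the rest of this subsection, write $\mathrm{opt}=\mathrm{dist}(\mathcal A,\mathsf F)$.

**Lemma 14.** Let $\mathsf F$ have width at most $\rho$, and let $\epsilon,\beta\in(0,1/2)$. There is a procedure $\mathrm{Improve}(\mathcal S)$, with starting point $\mathcal S\in\mathsf F$, that reads
$$3^N\rho\,\epsilon^{-2}\,\mathrm{poly}\big(N+\ln(d\rho/(\epsilon\beta))\big)$$
sign queries, drawn in advance and without reference to $\mathcal S$. For each fixed $\mathcal A$ and $\mathcal S$, with probability at least $1-\beta$ it returns $\mathcal B\in\mathsf F$ with
$$\|\mathcal A-\mathcal B\|\le(1+\epsilon)\,\mathrm{opt}+\beta\|\mathcal A-\mathcal S\|.$$

*Proof.* Put $\xi=\epsilon/20$. We generate candidates in $O(\ln(1/\beta))$ iterations, starting from $\mathcal S$. Each candidate receives a norm estimate of its squared error, with accuracy $1\pm\xi$. We make all these estimates accurate with probability at least $1-\beta/2$. Let $\mathcal B$ be the candidate with the smallest estimate so far, and let $v$ be that estimate. If $v=0$, return $\mathcal B$.

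Consider an iteration before which all estimates were accurate. Put
$$\tau=\sqrt{2v},\qquad\mathcal E=(\mathcal A-\mathcal B)/\tau,\qquad\mathsf G=(\mathsf F-\mathcal B)/\tau.$$
Then $\|\mathcal E\|\le1$ and $0\in\mathsf G$. Points of norm greater than $2$ are farther from $\mathcal E$ than $0$ is. Choose a $\xi$-net $\mathsf K$ inside the remaining part of $\mathsf G$, with $\ln|\mathsf K|\le d\rho\ln(4e/\xi)$. It has width at most $\rho$, and
$$\mathrm{dist}(\mathcal E,\mathsf K)^2\le(\mathrm{opt}/\tau)^2+3\xi.$$

Apply Theorem 13 to $\mathcal E$ with unused queries and $L=\lceil\log_2(d\rho\ln(4e/\xi))\rceil$. The new candidate is $\mathcal B+\tau\hat{\mathcal B}\in\mathsf F$. By Markov's inequality, with conditional probability at least $1/2$ its squared error is at most $\mathrm{opt}^2+5\xi\tau^2$. Call such an iteration successful.

The value $v$ never increases. When the estimates are accurate, a success replaces it by at most $(1+\xi)\mathrm{opt}^2+11\xi v$. After $t$ successes,
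$$\|\mathcal A-\mathcal B\|^2\le\frac{1+\xi}{(1-\xi)(1-11\xi)}\,\mathrm{opt}^2+2^{1-t}\|\mathcal A-\mathcal S\|^2.$$
The fraction is at most $1+\epsilon$. By a Chernoff bound, the event that all estimates are accurate but $2^{1-t}>\beta^2$ has probability at most $\beta/2$. ∎

Taking $\beta=\gamma$ would cost a power of $\ln(1/\gamma)$. We do better by reusing one set of queries at all scales.

**Theorem 15 (Arbitrary families).** Let $\mathsf F$ contain $0$ and have width at most $\rho$, and let $\epsilon,\gamma,\delta\in(0,1/2)$. There is an algorithm that makes
$$3^N\rho\,\epsilon^{-2}\,\mathrm{poly}\big(\Lambda+\ln(d\rho)\big)$$
non-adaptive sign queries and, for every $\mathcal A$, returns $\hat{\mathcal A}\in\mathsf F$ satisfying (1) with probability at least $1-\delta$.

*Proof.* Put
$$M=d^N,\qquad J=\lceil\log_2(2/\gamma)\rceil,\qquad P=\lceil4JM/\delta\rceil,\qquad\beta=\frac{\epsilon}{25P\sqrt M}.$$
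We run Improve with parameters $\epsilon/2$ and $\beta$. A norm estimate gives $\tau_0$ with $\|\mathcal A\|\le\tau_0\le2\|\mathcal A\|$, except with probability $\delta/4$. If $\tau_0=0$, return $0$. Otherwise put $\tau_j=2^{-j}\tau_0$.

For $j=1,\dots,J$, partition the space of tensors into a grid of cubes of side $\sigma_j=\tau_j/\sqrt M$. Shift the grid by $u_j\sigma_j/P$ in every coordinate, with $u_j$ uniform in $\{0,\dots,P-1\}$. For each cube, fix a point of $\mathsf F$ whose distance to the centre is within $\tau_j$ of the infimum. This defines a map $\Phi_j$ into $\mathsf F$ that is constant on each cube and satisfies
$$\|\mathcal A-\Phi_j(\mathcal A)\|\le\mathrm{opt}+3\tau_j.$$
Each coordinate of $\mathcal A$ is at distance less than $\sigma_j/(2P)$ from a cutting hyperplane for at most one value of $u_j$. So, except with probability $JM/P\le\delta/4$, the open ball of radius $\sigma_j/(2P)$ around $\mathcal A$ lies in a single cube of grid $j$, for every $j$.

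Using *the same queries in every run*, compute
$$\mathcal B_0=\mathrm{Improve}(0),\qquad\mathcal B_j=\mathrm{Improve}(\Phi_j(\mathcal B_{j-1}))\quad(1\le j\le J).$$
For the analysis, consider the ideal starting points $\mathcal S_0=0$ and $\mathcal S_j=\Phi_j(\mathcal A)$. They are independent of the shared queries and of the coins of each run. Except with probability $(J+1)\beta$, every run $j$ would therefore meet the guarantee of Lemma 14 if started from $\mathcal S_j$.

Suppose run $j$ does start from $\mathcal S_j$, as run $0$ does. Then
$$\|\mathcal A-\mathcal B_j\|\le2\,\mathrm{opt}+3\beta\tau_j.$$
If $\mathrm{opt}>\beta\tau_j$, this error is at most $5\,\mathrm{opt}$. Otherwise it is at most $5\beta\tau_j$. For $j<J$, that is less than $\sigma_{j+1}/(2P)$, so run $j+1$ starts from $\mathcal S_{j+1}$. For $j=J$, it is at most $\gamma\|\mathcal A\|$. By induction, some $\mathcal B_j$ has error at most $5\,\mathrm{opt}+\gamma\|\mathcal A\|$.

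One fresh set of $O(3^N\ln(J/\delta))$ queries gives norm estimates for all the $\mathcal B_j$. Except with probability $\delta/4$, it selects one whose error is within a factor $2$ of the smallest. Run Improve from that point with fresh queries. Except with probability $\beta$, the result has error at most
$$(1+\epsilon/2+10\beta)\,\mathrm{opt}+2\beta\gamma\|\mathcal A\|,$$
which implies (1). Since $(J+2)\beta\le\delta/4$, the total failure probability is at most $\delta$. The query bound follows from $\ln(1/\beta)=O(\Lambda+N\ln d)$. ∎

Combining this theorem with Lemma 10 gives the following.

**Corollary 16.** Let $0\in\mathsf F$. Theorem 15 applies with the following values of $\rho$.

(a) $\rho=CN^2R\ln(ed)$, for every subset of $\mathsf{CP}_R$. Examples are decompositions with symmetric, nonnegative or orthogonal factors.

(b) $\rho=3q^{1-1/N}$, if $q\ge1$ and $\mathsf F$ has at most $e^q$ members or lies in a $q$-dimensional subspace.

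(c) $\rho=3(Ns\ln(ed))^{1-1/N}$, for the tensors with at most $s\ge1$ nonzero entries, in unknown positions.

### 4.3 Low-rank and tensor network approximation

For the formats of Definition 5, one round of adaptivity removes the dependence on $d$.

**Theorem 17 (Rank-$R$ approximation).** Let $\mathsf F=\mathsf{CP}_R$, or more generally $\mathsf F=\mathsf F(\mathcal C)$ for any core of side $R$. Let $\epsilon,\gamma,\delta\in(0,1/2)$. There is an algorithm that makes
$$3^NR\,\epsilon^{-2}\,\mathrm{poly}(\Lambda+\ln R)$$
queries in two rounds and, for every $\mathcal A$, returns $\hat{\mathcal A}\in\mathsf F$ satisfying (1) with probability at least $1-\delta$.

*Proof.* Put $k=\lceil C3^NN^2R/\epsilon\rceil$. If $d\le k$, use Theorem 15 and Lemma 10(a). Otherwise, make $k$ independent sign queries in each mode $n$, and let $V_n$ be a $k$-dimensional subspace containing their answers.

Put $\sigma=\mathrm{dist}(\mathcal A,\mathsf F)+\gamma\|\mathcal A\|$, and fix $\mathcal B=\mathcal C\times\mathbf U$ with $\|\mathcal A-\mathcal B\|\le\sigma$. We show that the factors $U_1,\dots,U_N$ can be replaced, in turn, by factors with columns in $V_1,\dots,V_N$. At step $n$, the current factors are independent of the queries in mode $n$.

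Unfold $\mathcal A$ and $\mathcal B$ in mode $n$, as $d\times d^{N-1}$ matrices $A$ and $U_nG$. The matrix $G$ has $R$ rows and depends only on the other factors. If $G=0$, replace $U_n$ by $0$. Otherwise, let the columns of $Q$ be an orthonormal basis of the row space of $G$, and put $E=A-AQQ^T$. Then $EQ=0$ and $\|E\|\le\|\mathcal A-\mathcal B\|$.

Write the answers in mode $n$ as $A\omega_1,\dots,A\omega_k$, where each $\omega_i$ is a Kronecker product of sign vectors. Put $\Omega=\frac1k\sum_i\omega_i\omega_i^T$ and $S=Q^T\Omega Q$. By Lemma 7 and Theorem 9, $S\succeq\frac12I$ except with probability $1/(8N)$. In that case set
$$U_n'=A\Omega QS^{-1}Q^TG^\dagger .$$
Its columns lie in $V_n$, and $U_n'G=(AQ+E\Omega QS^{-1})Q^T$. Therefore
$$\|A-U_n'G\|^2\le\|E\|^2+4\|E\Omega Q\|^2.$$
The matrices $E\omega_i\omega_i^TQ$ are independent and have mean $EQ=0$. Cauchy–Schwarz and Lemma 7 give
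$$\mathbb E\|E\Omega Q\|^2=\frac1k\,\mathbb E\big[\|E\omega_1\|^2\|Q^T\omega_1\|^2\big]\le\frac{3^NR}{k}\|E\|^2.$$
By Markov's inequality, step $n$ multiplies the squared error by at most $1+\epsilon/(2N)$, with total failure probability at most $1/(4N)$. So, with probability at least $3/4$, some member of $\mathsf F$ with factors in the $V_n$ has squared error at most $(1+\epsilon)\sigma^2$.

Let $P_n$ have orthonormal rows spanning $V_n$, and put $\mathcal A^\flat=\mathcal A\times\mathbf P$. A query to $\mathcal A^\flat$ costs one query to $\mathcal A$. For every $\mathcal X$ of side $k$,
$$\|\mathcal A-\mathcal X\times\mathbf P^T\|^2=\big(\|\mathcal A\|^2-\|\mathcal A^\flat\|^2\big)+\|\mathcal A^\flat-\mathcal X\|^2.$$
Apply Theorem 15 to $\mathcal A^\flat$ and the format $\mathsf F(\mathcal C)$ of side $k$, with failure probability $1/4$. Map its output $\mathcal X$ to $\mathcal X\times\mathbf P^T\in\mathsf F$. By the last identity, with probability at least $1/2$ the result has error at most $(1+\epsilon)^{3/2}\sigma+\gamma\|\mathcal A\|$.

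Run $O(\ln(1/\delta))$ independent copies in parallel, select one by norm estimates of accuracy $1\pm\epsilon$, and rescale $\epsilon$ and $\gamma$ by constants. The query bound follows from Lemma 10(a) and $\ln k=O(\Lambda+\ln R)$. ∎

### 4.4 Diagonal entries and trace estimators

**Theorem 18.** In Definition 3, compute $\hat{\mathcal A}$ by Theorem 15 or Theorem 17, with $\epsilon=1/4$ and $\delta=1/20$. Then $\hat y$ and $\hat X$ are unbiased, and with probability at least $9/10$,
$$\max\big\{\|\hat y-\mathrm{diag}(\mathcal A)\|,\ |\hat X-\mathrm{tr}(\mathcal A)|\big\}\le\frac{10}{\sqrt K}\big(\mathrm{dist}(\mathcal A,\mathsf F)+\gamma\|\mathcal A\|\big).$$
For $\mathsf F=\mathsf{CP}_K$, Theorem 17 gives a total of $3^NK\,\mathrm{poly}(N+\ln K+\ln\ln(3/\gamma))$ queries.

*Proof.* For a fixed input, $\hat{\mathcal A}$ takes finitely many values. Condition on its value and apply Theorem 2 to $\mathcal E=\mathcal A-\hat{\mathcal A}$. Both estimators are unbiased, and the sum of their squared errors has mean at most $3\|\mathcal E\|^2/K$. This sum is at most $60\|\mathcal E\|^2/K$ except with probability $1/20$. Now use (1) and $\frac54\sqrt{60}<10$. ∎

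**Corollary 19 (Hutch++ and Diag++ for tensors).** Let $\epsilon\in(0,1/2)$. For every $\mathcal A$, the deflated estimators for $\mathsf{CP}_K$, with $K=\lceil20/\epsilon\rceil$ and $\gamma=K^{-1/2}$, have error at most $\epsilon\|\mathcal A\|_*$ with probability at least $9/10$. They use $3^N\epsilon^{-1}\mathrm{poly}(N+\ln(1/\epsilon))$ queries.

*Proof.* We use Maurey's sampling argument. Take a decomposition attaining $\|\mathcal A\|_*$. Choose a term with probability proportional to its norm, and rescale it to have norm $\|\mathcal A\|_*$. This random rank-one tensor has mean $\mathcal A$. The average of $K$ independent copies has mean squared error at most $\|\mathcal A\|_*^2/K$. Hence $\mathrm{dist}(\mathcal A,\mathsf{CP}_K)\le\|\mathcal A\|_*/\sqrt K$. Since $\|\mathcal A\|\le\|\mathcal A\|_*$, Theorem 18 bounds both errors by $20\|\mathcal A\|_*/K$. ∎

## 5. Lower bounds

In this section, algorithms may be randomized and adaptive, and may query arbitrary real vectors in any mode. We use Gaussian inputs, as is standard for matrix-vector lower bounds. By averaging, it suffices to consider deterministic algorithms.

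Let $x$ be a Gaussian vector whose covariance has trace $s>0$, and let $z$ be fixed. Diagonalizing the covariance gives $\mathbb Ee^{-\lambda\|x-z\|^2}\le(1+2\lambda s)^{-1/2}$ for $\lambda>0$. Taking $\lambda=50/s$ yields
$$\Pr\big(\|x-z\|^2\le s/100\big)<1/6.\tag{10}$$

**Theorem 20 (Approximation).** Suppose $\mathsf F$ contains a linear space of dimension $q\ge1$ whose tensors are supported on $\{1,\dots,\ell\}^N$. Any algorithm that achieves (1) for every input, with $\gamma\le1/20$ and probability at least $3/4$, makes more than $q/(2\ell)$ queries.

*Proof.* Let $\mathcal A$ be a standard Gaussian in that space, so that $\mathrm{dist}(\mathcal A,\mathsf F)=0$. Each query reveals at most $\ell$ linear functionals of $\mathcal A$, determined by the earlier answers. After at most $q/(2\ell)$ queries, the conditional law of $\mathcal A$ is Gaussian, and its covariance has trace at least $q/2$. By (10), the squared error exceeds $q/200$ with probability more than $5/6$. Also, $\|\mathcal A\|^2\le2q$ with probability at least $1/2$. So the error exceeds $\|\mathcal A\|/20$ with probability at least $1/3$. ∎

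This gives the following bounds.

- For $\mathsf{CP}_R$ with $R\le d^{N-1}$, more than $R/2$ queries are needed. Use the tensors supported on $R$ fixed fibres in one mode, with $q=Rd$ and $\ell=d$.
- The same bound holds for $\mathsf F(\mathcal C)$ when $d\ge R$ and some one-mode unfolding of $\mathcal C$ has rank $R$. Vary the factor in that mode, and fix injective factors in the others. This covers the tensor networks above.
- For $s$-sparse tensors with $s\le d^N$, more than $\lfloor s^{1/N}\rfloor^{N-1}/2$ queries are needed. Use all tensors of side $\lfloor s^{1/N}\rfloor$. This space also shows that the exponent $1-1/N$ is optimal for linear families.

The proof also shows why approximation needs a choice of free mode. If only the last mode can be free, a query to $u\otimes e_1\otimes\cdots\otimes e_1$ reveals one functional of $u$. Rank-one approximation then takes $\Omega(d)$ queries.

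**Theorem 21 (Trace and diagonal).** Let $K\ge1$ and $d\ge2K$. For every $K$-query estimator of the trace, or of the diagonal, there is a tensor $\mathcal A\in\mathsf{CP}_{2K}$ on which, with probability at least $1/3$, the error exceeds
$$\max\left\{\frac{\|\mathcal A\|}{30\sqrt K},\ \frac{\|\mathcal A\|_*}{40K}\right\}.$$

*Proof.* Let $G$ be a $2K\times2K$ standard Gaussian matrix. Put $a_{i,\dots,i,j}=G_{ij}$, and set all other entries to zero. Then $\mathcal A$ is a sum of $2K$ rank-one tensors, one for each row of $G$. Moreover, $\|\mathcal A\|=\|G\|$ and $\|\mathcal A\|_*\le\sqrt{2K}\,\|G\|$. The diagonal of $\mathcal A$ is that of $G$, padded with zeros.

Each query can be answered from one product with $G$ or $G^T$. Given $K$ such products, $G$ is distributed as a known matrix plus $PG'Q$. Here $G'$ is standard Gaussian, and $P,Q$ are orthogonal projections whose coranks sum to at most $K$.

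The conditional variance of the trace is $\|PQ\|^2\ge K$, because the ranges of $P$ and $Q$ share a subspace of dimension at least $K$. The conditional covariance of the diagonal has trace
$$\sum_iP_{ii}Q_{ii}\ge\sum_i(P_{ii}+Q_{ii}-1)\ge K.$$
In either case, (10) shows that the error exceeds $\sqrt K/10$ with probability more than $5/6$. With probability at least $1/2$, we have $\|G\|^2\le8K^2$. Then $\|\mathcal A\|\le3K$ and $\|\mathcal A\|_*\le4K^{3/2}$, which proves the claim. ∎

Thus error $\epsilon\|\mathcal A\|_*$ requires $\Omega(1/\epsilon)$ queries when $d\ge1/\epsilon$. For fixed $N$, Corollary 19 is optimal up to logarithms.

## 6. Conclusion & open questions

For tensors of fixed order, with a choice of free mode, approximation of CP rank $R\le d^{N-1}$ in the sense of (1) has query complexity $\tilde\Theta(R)$ at constant $\epsilon$ and $\gamma\le1/20$. This is the same rate as for matrices. It yields analogues of Hutch++ and Diag++ with matching lower bounds, and so answers the question of [1] on exploiting structure at the level of query complexity. Several questions remain.

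*a)* Can the trace guarantee of Theorem 18 for $\mathsf{CP}_K$ be achieved in polynomial time with $\tilde O(K)$ queries? An estimator need not output a low-rank tensor, so the hardness of tensor approximation does not rule this out.

*b)* What is the best dependence on $\epsilon$ in Theorem 17, and is a factor exponential in $N$ necessary?

*c)* Can the additive term in (1) be removed while keeping the number of queries nearly linear in $R$?
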